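# Convexly Composite Functions That Are Convex in Suitable Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the epigraph of a convexly composite function $f\circ F$, with $F$ of class $C^2$, is locally $C^2$-diffeomorphic to a convex set. On a Hilbert space this holds whenever the inclusion in Robinson's qualification condition has a continuous affine selection. Such a selection is also necessary for the conclusion to hold for all $F$ with a given derivative, provided $f$ is sublinear on a separable Hilbert space, $F$ vanishes at the reference point, and the derivative has infinite dimensional kernel. Robinson's condition alone is always sufficient exactly on finite dimensional spaces. Between infinite dimensional separable Hilbert spaces, it suffices for all nonlinear terms passing through a given operator exactly when that operator is of trace class. On every infinite dimensional Hilbert space we construct a qualified function, with $F$ a Banach-valued polynomial of degree two, for which even $C^1$ diffeomorphisms fail.

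## Introduction

A convexly composite function has the form $g=f\circ F$, where $f$ is lower semicontinuous and convex on a Banach space $Y$, and $F$ is a smooth mapping from a Banach space $X$ into $Y$. Under Robinson's qualification condition [12], such a function behaves much like a convex one. If $F$ is $C^2$, then $g$ is primal-lower-nice [3], and functions of that class are locally determined, up to a constant, by their subdifferentials [5]. Combari, Poliquin and Thibault [4] carried the direct part of Attouch's theorem over to convexly composite functions on arbitrary Banach spaces. Their second-order results need a uniform qualification of difference quotients, which they verify when the derivative of $F$ is surjective. In that case, if $X$ is a Hilbert space, a change of variables makes $F$ affine and $g$ convex.

One is led to ask whether this is always the explanation. *Is a qualified convexly composite function just a convex function seen in curvilinear coordinates?* For a constraint set in a Hilbert space, this asks whether Robinson's condition can be replaced by surjectivity after the constraints are rewritten.

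In finite dimensions the answer is yes for $C^2$ data, and we claim no novelty there. A finite function of this type is convex up to a quadratic [13, Chapter 10], and the case of sets is close to results of Bangert [1] and Lytchak [7] on positive reach. For $C^1$ data, Lewis, Nicolae and Tian [6] join nearby feasible points by almost straight smooth paths. The finite dimensional arguments for constraint systems use the relative interior of $\operatorname{dom} f$. In the setting of [4] this is often empty, as it is for pointwise inequalities in $L^2$.

Robinson's condition asks that each small perturbation of the linearized system can be corrected. We call the system *split* when the correction can be chosen to be a continuous affine function of the perturbation. This notion is introduced in Section 1. On a Hilbert space it covers both surjectivity and the Mangasarian–Fromovitz condition.

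The main result is in Section 2. On a Hilbert space, the epigraph of every split $C^2$ composition is locally diffeomorphic to a convex set. Conversely, let $f$ be sublinear on a separable Hilbert space and let $A$ have infinite dimensional kernel. If the conclusion holds, with $C^2$ diffeomorphisms, for all $F$ with $F(0)=0$ and $\nabla F(0)=A$, then the system is split. Sublinear outer functions are the setting of Shapiro's decomposable functions [14].

In Section 3 we deduce three characterizations, all for $C^2$ data and $C^2$ diffeomorphisms:

- the split condition always suffices on $X$ if and only if $X$ is isomorphic to a Hilbert space;
- Robinson's condition always suffices on $X$ if and only if $\dim X<\infty$;
- in infinite dimensional separable Hilbert spaces, Robinson's condition suffices for all nonlinear terms passing through an operator $T$ if and only if $T$ is of trace class.

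In Section 4 we show, by an example in Hilbert space with a nonreflexive $Y$, that the failure can persist for $C^1$ diffeomorphisms.

Some tools are borrowed. Dominating the curvature of a mapping by a convex function is the idea of a control function [15]. Affine selections of convex set-valued mappings are studied in [11]. Anticommuting matrices are a standard source of extremal examples for operator spaces and matrix convex sets [8], [9]. For convexly composite representations with no qualification condition, see [10].

## 1 Preliminaries

All spaces are real Banach spaces, and operators are bounded and linear. Throughout, $f\colon Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. After translations, the reference point is $0\in X$, $F(0)=0$ and $f(0)$ is finite. We write $A=\nabla F(0)$.

The function $f\circ F$ is *qualified* at $0$ if $\mathbb R_+\operatorname{dom} f-A(X)=Y$. By [3] (see also [4, (1.3)]), this holds if and only if there are $r,s>0$ such that

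$$\Sigma(y):=\{\xi\in X:\|\xi\|\le r,\ f(y+A\xi)\le f(0)+r\}\ne\emptyset\quad\text{for }\|y\|\le s.\tag{1.1}$$

The graph of $\Sigma$ is closed and convex.

To keep track of where the nonlinearity lies, we fix an operator $T\colon W\to Y$ and consider mappings

$$F(x)=Ax+TG(x),\qquad G(0)=0,\quad\nabla G(0)=0,\tag{1.2}$$

with $G$ defined near $0\in X$ and taking values in $W$. For $W=Y$ and $T=I$ this is no restriction.

We say that $(f,A)$ is *split along $T$* if there are $e\in X$, an operator $L\colon W\to X$, $s>0$ and $c\in\mathbb R$ such that

$$f\big(Tu+A(e+Lu)\big)\le c\quad\text{for }\|u\|\le s.\tag{1.3}$$

When $T=I$ we say *split*. A split pair is qualified, and is split along every $T$.

**Proposition 1.1** *Assume (1.1). Then $(f,A)$ is split along every nuclear operator. It is split in each of the following cases:*

(a) *$X$ is finite dimensional;*

(b) *$X$ is a Hilbert space and $A$ is surjective;*

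(c) *$X$ is a Hilbert space and $\operatorname{dom} f$ has nonempty interior in its closed linear span.*

**Proof** A nuclear operator can be written $Tu=\sum_i\theta_i\langle w_i^*,u\rangle y_i$, where $\theta_i\ge0$, $\sum\theta_i=1$, $\|y_i\|\le s$ and $\|w_i^*\|\le M$. Choose $\xi_i^\pm\in\Sigma(\pm y_i)$. For $\|u\|\le1/M$, average the points $(\pm y_i,\xi_i^\pm)$ with the weights $\theta_i(1\pm\langle w_i^*,u\rangle)/2$. The result lies in the graph of $\Sigma$ and has the form $(Tu,e+Lu)$. This gives (1.3).

(a) Take $e$ in the relative interior of $\Sigma(0)$. Let $X_0$ be the span of $\Sigma(0)-e$, and let $\Pi$ be a projection of $X$ with kernel $X_0$. If $\xi\in\Sigma(y)$ and $\xi'\in\Sigma(-y)$, then $(\xi+\xi')/2\in\Sigma(0)$, so $\Pi(\xi-e)=-\Pi(\xi'-e)$. Thus for $\|y\|\le s$ the vector $\Pi(\xi-e)$ depends only on $y$. As a function of $y$ it is bounded, vanishes at $0$ and has convex graph, so it is the restriction of an operator $L$.

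The vectors $\xi-e-Ly$ form a bounded subset of $X_0$. Hence there is $\kappa>0$ such that all the points $e-\kappa(\xi-e-Ly)$ lie in $\Sigma(0)$. A convex combination with $\xi\in\Sigma(y)$ gives $e+Ly'\in\Sigma(y')$ for $y'=\kappa y/(1+\kappa)$.

(b) Take $e=0$ and let $-L$ be a right inverse of $A$.

(c) Let $Y_0$ be the closed span of $\operatorname{dom} f$. The operator $X\to Y/Y_0$ induced by $A$ is onto, so it has a right inverse. This gives $L$ with $y+ALy\in Y_0$ for all $y$. Let $d$ be interior to $\operatorname{dom} f$ in $Y_0$, take $\xi\in\Sigma(-\varepsilon d)$ for a small $\varepsilon>0$, and put $e=\xi/(1+\varepsilon)$. Then
$$Ae=\big((A\xi-\varepsilon d)+\varepsilon d\big)/(1+\varepsilon)$$
is also such an interior point. So $f|_{Y_0}$ is continuous at $Ae$, and (1.3) follows. ■

A set $S\subset X$ is *$C^k$-convexifiable* at $\bar x\in S$ if there is a $C^k$ diffeomorphism $\Phi$, from an open neighborhood $U$ of $\bar x$ onto an open subset of $X$, such that $\Phi(S\cap U)$ is convex. We may assume $\Phi(\bar x)=0$ and $\nabla\Phi(\bar x)=I$, and may replace $U$ by the preimage of a small ball. A function $g$ is $C^k$-convexifiable at $0$ if its epigraph is so at $(0,g(0))$.

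**Lemma 1.2** *Let $S$ be $C^2$-convexifiable at $0$. There is a continuous symmetric bilinear mapping $\Gamma\colon X\times X\to X$ with the following property. If $t(a+h)$ and $t(a-h)$ belong to $S$ for all small $t>0$, then $S$ contains points $ta+t^2\Gamma(h,h)+o(t^2)$ as $t\downarrow0$.*

**Proof** Put $\Gamma=\frac12\nabla^2\Phi(0)$. The midpoint of the points $\Phi(t(a\pm h))$ is $ta+t^2\Gamma(a,a)+t^2\Gamma(h,h)+o(t^2)$. Apply $\Phi^{-1}(z)=z-\Gamma(z,z)+o(\|z\|^2)$. ■

We shall use the Jordan–Wigner matrices. For $n\ge1$ and $1\le k\le n$, let

$$\gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(n-k)}.$$

These are symmetric signed permutation matrices of order $2^n$ with zero diagonal. They anticommute and $\gamma_k^2=I$. For $u\in\mathbb R^n$, the matrix $\gamma(u)=\sum u_k\gamma_k$ therefore satisfies
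$$\gamma(u)^2=\|u\|^2I,\qquad\operatorname{tr}(\gamma(u)\gamma_k)=2^nu_k.$$
Define $Q_n\colon\mathbb R^{2^n}\to\mathbb R^n$ by $Q_n(h)=(\langle\gamma_kh,h\rangle)_{k\le n}$. Since $\langle u,Q_n(h)\rangle=\langle\gamma(u)h,h\rangle$, we have, in Euclidean norms,

$$\|Q_n(h)\|\le\|h\|^2.\tag{1.4}$$

We also need the following consequence of the smooth variational principle.

**Theorem 1.3 (Borwein and Preiss [2])** *Let $b$ be a continuous real function on a nonempty open subset $\Omega$ of a Hilbert space. There are $\bar q\in\Omega$, a vector $\zeta$ and $\kappa>0$ such that, for all $q$ near $\bar q$,*
$$b(q)\le b(\bar q)+\langle\zeta,q-\bar q\rangle+\kappa\|q-\bar q\|^2.$$

## 2 Main Result

We treat sufficiency and necessity in separate propositions. In the first, $Y$ and $W$ are arbitrary Banach spaces, and nothing further is assumed about $f$.

**Proposition 2.1** *Let $X$ be a Hilbert space and let $(f,A)$ satisfy (1.3). Let $g=f\circ F$, with $F$ as in (1.2) and $G$ of class $C^k$, $2\le k\le\infty$. There are $M>0$ and a $C^k$ diffeomorphism $\Phi$ from a neighborhood $U$ of $0$ onto an open ball $V$, with $\Phi(0)=0$ and $\nabla\Phi(0)=I$, such that $\mu(z):=M\|z\|^2<1$ on $V$ and*

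$$\varphi(z):=(1-\mu(z))\,g(\Phi^{-1}(z))+c\,\mu(z)$$

*is convex on $V$. In particular, $g$ and $\operatorname{dom} g$ are $C^k$-convexifiable at $0$.*

**Proof** Choose $M$ with $2Ms>\|\nabla^2G(0)\|$. The mappings
$$x\mapsto x-LG(x),\qquad z\mapsto\frac{z-\mu(z)e}{1-\mu(z)}$$
fix $0$ and have derivative $I$ there. Hence the equation

$$z=(1-\mu(z))\big(x-LG(x)\big)+\mu(z)e$$

defines a local $C^k$ diffeomorphism $z=\Phi(x)$ tangent to the identity. Write $x(z)$ for its inverse, and put $P=T+AL$ and $\rho(z)=(1-\mu(z))G(x(z))$. Since $F(x)=A(x-LG(x))+PG(x)$,

$$(1-\mu(z))F(x(z))=Az-\mu(z)Ae+P\rho(z).\tag{2.1}$$

Because $G$ and $\nabla G$ vanish at $0$, we have $\nabla^2\rho(0)=\nabla^2G(0)$. So on a small ball $V$ we have $\mu<1$ and $\|\nabla^2\rho\|\le2Ms$.

Let $z=\theta_1z_1+\theta_2z_2$ be a convex combination of points of $V$. As $X$ is a Hilbert space,

$$\delta:=\sum_i\theta_i\mu(z_i)-\mu(z)=M\theta_1\theta_2\|z_1-z_2\|^2.$$

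The bound on $\nabla^2\rho$ gives $\rho(z)-\sum\theta_i\rho(z_i)=\delta u$ for some $u$ with $\|u\|\le s$. By (2.1),

$$(1-\mu(z))F(x(z))=\sum_i\theta_i(1-\mu(z_i))F(x(z_i))+\delta\,(Ae+Pu).$$

The three coefficients on the right are nonnegative and sum to $1-\mu(z)$. Moreover $f(Ae+Pu)\le c$ by (1.3). Convexity of $f$ yields

$$(1-\mu(z))\,g(x(z))\le\sum_i\theta_i(1-\mu(z_i))\,g(x(z_i))+c\,\delta,$$

which is $\varphi(z)\le\sum\theta_i\varphi(z_i)$.

Thus $\Phi(U\cap\operatorname{dom} g)=\operatorname{dom}\varphi$ is convex. The diffeomorphism $(x,t)\mapsto\big(z,(1-\mu(z))t+c\mu(z)\big)$, where $z=\Phi(x)$, carries the epigraph of $g|_U$ onto that of $\varphi$. ■

**Proposition 2.2** *Let $X$ be a Hilbert space, $W$ a separable Hilbert space and $K\subset Y$ a closed convex cone. Assume that $\ker A$ is infinite dimensional. There is a continuous quadratic mapping $G\colon X\to W$, depending only on the component of $x$ in $\ker A$, with the following property. If*
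$$S=\{x:Ax+TG(x)\in K\}$$
*is $C^2$-convexifiable at $0$, then there are $e\in X$ and an operator $L\colon W\to X$ such that*

$$Tu+A(e+Lu)\in K\quad\text{for }\|u\|\le1.\tag{2.2}$$

**Proof** Identify $\mathbb R^n$ with the span $W_n$ of the first $n$ vectors of an orthonormal basis of $W$. (If $W$ is finite dimensional, use only $n=\dim W$ and omit the final limit.) Choose mutually orthogonal subspaces $H_n,H_n'$ of $\ker A$, both identified with $\mathbb R^{2^n}$. Let $x_n,x_n'$ be the projections of $x$ on them, and put

$$G(x)=\sum_n\big(Q_n(x_n')-Q_n(x_n)\big).$$

By (1.4), $\|G(x)\|\le\|x\|^2$.

Suppose that $S$ is $C^2$-convexifiable at $0$, and let $\Gamma$ be given by Lemma 1.2. Take $h\in H_n$ and let $h'$ be its copy in $H_n'$. Both $A$ and $G$ vanish at $t(h'\pm h)$, so these points are in $S$. Hence $S$ contains points $th'+t^2\Gamma(h,h)+o(t^2)$. Applying $A+TG$, dividing by $t^2$ and letting $t\downarrow0$, we get

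$$A\Gamma(h,h)+TQ_n(h)\in K\quad\text{for all }h\in H_n.\tag{2.3}$$

Let $u\in W_n$ with $\|u\|\le1$. The matrix $D=2^{-n}(I+\gamma(u))$ is positive semidefinite with trace one. So $D=\sum_ih_ih_i^{\mathsf T}$ with $\sum\|h_i\|^2=1$, and

$$\sum_iQ_n(h_i)=\big(\operatorname{tr}(D\gamma_k)\big)_k=u.$$

The vector $\sum_i\Gamma(h_i,h_i)$ has norm at most $\|\Gamma\|$. It is a linear function of $D$, hence an *affine* function of $u$. Write it as $e_n+L_nu$; then $\|e_n\|\le\|\Gamma\|$ and $\|L_n\|\le\|\Gamma\|$. Summing (2.3) over the $h_i$ gives
$$Tu+A(e_n+L_nu)\in K.$$

Extend $L_n$ by zero on $W_n^\perp$. Along a subsequence, $e_n\to e$ weakly and $L_nu\to Lu$ weakly for every $u$, where $L$ is an operator. Since $K$ is weakly closed, (2.2) holds for $u\in\bigcup W_n$, and then for all $u$ by continuity. ■

**Theorem 2.3** *Let $X$ be a Hilbert space, $W$ a separable Hilbert space and $Y$ a Banach space. Let $f$ be proper, lower semicontinuous and sublinear on $Y$. Let $A\colon X\to Y$ and $T\colon W\to Y$ be operators, with $\ker A$ infinite dimensional. The following are equivalent:*

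(i) *$(f,A)$ is split along $T$;*

(ii) *for $2\le k\le\infty$ and every $C^k$ mapping $G$ as in (1.2), $f\circ(A+TG)$ is $C^k$-convexifiable at $0$;*

(iii) *for every continuous quadratic $G\colon X\to W$, $f\circ(A+TG)$ is $C^2$-convexifiable at $0$.*

**Proof** Proposition 2.1 shows that (i) implies (ii), and (iii) is a case of (ii). Assume (iii). Apply Proposition 2.2 on $X\times\mathbb R$, with $K=\operatorname{epi} f$ and the operators $(x,t)\mapsto(Ax,t)$ and $u\mapsto(Tu,0)$. The mapping $G$ does not depend on $t$, so $S$ is the epigraph of $f\circ(A+TG)$. Then (2.2) says that, for suitable $e$ and $L$, the function $f(Tu+A(e+Lu))$ is majorized on the unit ball by a continuous affine function. This gives (i). ■

**Remarks** (1) The hypothesis on $\ker A$ holds as soon as an infinite dimensional parameter is allowed to enter at second order.

(2) Sublinearity cannot be dropped from the necessity part. Let $f$ be the indicator of
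$$C=\{(a,t)\in\ell^2\times\ell^2:t_j\ge a_j^2\text{ for all }j\},$$
and let $A(x,p)=(0,x)$ on $\ell^2\times\ell^2$. For $F=(F_1,F_2)$ with $F(0)=0$ and derivative $A$, the set $F^{-1}(C)$ is the preimage of the positive cone under the submersion $F_2-F_1^2$, where the square is coordinatewise. So it is convexifiable. But let $T=I$, and average (1.3) over $u=(\pm a,0)$ with $a$ equal to $s$ times the $j$th unit vector. This would force every coordinate of the second component of $Ae$ to be at least $s^2$.

## 3 Applications to the Robinson Condition

Countably many inequalities already separate (1.1) from (1.3). Let $K$ be the positive cone of $\ell^2\times\ell^2$, and let $A(t,p)=(t,t)$ and $Tu=(u,-u)$, with $t,p,u\in\ell^2$. Robinson's condition holds. Splitting along $T$ would give an affine mapping $u\mapsto t(u)\in\ell^2$ with $t_j(u)\ge|u_j|$ for $\|u\|\le s$. Averaging over $\pm u$ then gives $t_j(0)\ge s$ for all $j$, which is impossible. By Proposition 2.2, for some continuous quadratic $G\colon\ell^2\to\ell^2$ the qualified set

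$$\{(t,p):t_j\ge|G_j(p)|\text{ for all }j\}$$

is not $C^2$-convexifiable at $0$.

The next theorem measures how much nonlinearity Robinson's condition can absorb.

**Theorem 3.1** *Let $X$ be an infinite dimensional Hilbert space, and let $T\colon W\to Y$ be an operator between separable Hilbert spaces. The following are equivalent:*

(i) *$T$ is of trace class;*

(ii) *every function $f\circ(A+TG)$ that is qualified at $0$, with $G$ of class $C^2$ as in (1.2), is $C^2$-convexifiable at $0$.*

**Proof** Propositions 1.1 and 2.1 show that (i) implies (ii).

Suppose that $T$ is not of trace class. There are orthonormal sequences $(w_i)$ and $(y_i)$ with $Tw_i=\sigma_iy_i$, $\sigma_i>0$ and $\sum\sigma_i=\infty$. For compact $T$ this is the singular value decomposition. Otherwise $T$ has norm greater than some fixed $\varepsilon>0$ on every closed subspace of finite codimension. We then choose unit vectors $w_i$ with $\|Tw_i\|>\varepsilon$, orthogonal to $w_j$ and $T^*Tw_j$ for $j<i$.

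Keeping only the even or only the odd indices, we may assume that the closed span $Z$ of the $y_i$ has infinite codimension. Partition the indices into finite sets $I_n$ with $\sum_{i\in I_n}\sigma_i\ge n$, and let $Z_n=\operatorname{span}\{y_i:i\in I_n\}$. Choose unit vectors $z_{n,1},\dots,z_{n,N_n}\in Z_n$ whose convex hull contains the ball of radius $1/2$ in $Z_n$. Label an orthonormal basis of $Z^\perp$ as $b_{n,j}$, with $n\ge1$ and $0\le j\le N_n$. Put

$$v_{n,j}=b_{n,0}+b_{n,j}+z_{n,j}\qquad(1\le j\le N_n).$$

Let $K$ consist of those $y\in Y$ whose projection on $Z_n\oplus\operatorname{span}\{b_{n,j}\}_j$ is, for each $n$, a nonnegative combination of the $v_{n,j}$. This is a closed convex cone. Let $f$ be its indicator, and let $A$ have range $Z^\perp$ and infinite dimensional kernel.

If $z=\sum z_n$ with $z_n\in Z_n$, we can write $z_n=\sum_j\lambda_{n,j}z_{n,j}$ with $\lambda_{n,j}\ge0$ and $\sum_j\lambda_{n,j}=2\|z_n\|$. Then $\sum_n\sum_j\lambda_{n,j}v_{n,j}$ converges to a point of $K\cap(z+Z^\perp)$. Thus $K-A(X)=Y$, which is Robinson's condition.

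If (ii) held, Theorem 2.3 and a rescaling would give (2.2). Fix $n$ and restrict $u$ to $\operatorname{span}\{w_i:i\in I_n\}$. The functions

$$\lambda_j(u):=\langle A(e+Lu),b_{n,j}\rangle=\lambda_j(0)+\langle a_j,u\rangle\qquad(j\ge1)$$

are the coefficients of the $v_{n,j}$ in (2.2). They are nonnegative on the unit ball, so $\|a_j\|\le\lambda_j(0)$. Comparing the other components gives
$$Tu=\sum_j\langle a_j,u\rangle z_{n,j},\qquad\sum_j\lambda_j(0)=\langle Ae,b_{n,0}\rangle.$$
Hence

$$n\le\sum_{i\in I_n}\langle Tw_i,y_i\rangle=\sum_j\sum_{i\in I_n}\langle a_j,w_i\rangle\langle z_{n,j},y_i\rangle\le\sum_j\|a_j\|\le\|Ae\|.$$

This cannot hold for all $n$. ■

The positive part applies, for example, to pointwise bounds in a separable $L^2$ space combined with finitely many $C^2$ equations and inequalities, under Robinson's condition. There $T$ has finite rank.

**Theorem 3.2** *Let $X$ be a Banach space. Consider all functions $f\circ F$ on $X$, with $Y$ an arbitrary Banach space and $F$ of class $C^2$.*

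(a) *All those for which $(f,\nabla F(0))$ is split are $C^2$-convexifiable at $0$ if and only if $X$ is isomorphic to a Hilbert space.*

(b) *All those that are qualified at $0$ are $C^2$-convexifiable at $0$ if and only if $X$ is finite dimensional.*

**Proof** Both sufficiency statements follow from Propositions 1.1 and 2.1, after renorming.

For necessity in (a), we may assume $X\ne\{0\}$ and write $X=Z\times\mathbb R$. Consider $g(z,\theta)=\|\theta z\|$, with $F(z,\theta)=\theta z$. The outer function is the norm of $Z$, so (1.3) holds with $e=0$ and $L=0$.

Apply Lemma 1.2 to $\operatorname{epi} g$, with $a=(z,-\theta,0)$ and $h=(z,\theta,0)$. The last component of $\Gamma(h,h)$ is a continuous quadratic form $q(z,\theta)$, and the lemma gives $q(z,\theta)\ge|\theta|\,\|z\|$. Averaging over $\pm\theta$, we obtain
$$q(z,0)+\kappa\theta^2\ge|\theta|\,\|z\|,\qquad\kappa:=\max\{1,q(0,1)\}.$$
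Taking $\theta=\|z\|/(2\kappa)$ yields $q(z,0)\ge\|z\|^2/(4\kappa)$. So $q(\cdot,0)^{1/2}$ is an equivalent Hilbert norm on $Z$.

Necessity in (b) follows from (a) and from Theorem 3.1, with $T$ the identity of $\ell^2$. ■

We can now say when the surjectivity used in [4, Proposition 4.2] can be obtained by rewriting a constraint.

**Corollary 3.3** *For a closed subset $S$ of a Hilbert space, with $0\in S$, the following are equivalent:*

(i) *$S$ is $C^2$-convexifiable at $0$;*

(ii) *near $0$, the indicator of $S$ has a representation $f\circ F$ with $F$ of class $C^2$ and $\nabla F(0)$ surjective;*

(iii) *near $0$, it has a representation $f\circ F$ with $F$ of class $C^2$ and $(f,\nabla F(0))$ split.*

**Proof** Given (i), take $F=\Phi$ and let $f$ be the indicator of the closure of $\Phi(S\cap U)$. This gives (ii). Proposition 1.1(b) leads from (ii) to (iii), and Proposition 2.1 from (iii) to (i). ■

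## 4 Changes of Variables of Class $C^1$

The obstruction in Section 2 comes from the second derivative of the diffeomorphism, so one might hope to avoid it with $C^1$ coordinates. In general this fails too. In the example below, convexity of the image itself supplies the missing second-order bound at a suitable nearby point.

**Theorem 4.1** *On every infinite dimensional Hilbert space there is a function $g=f\circ F$ that is qualified at $0$ and is not $C^1$-convexifiable at $0$. One can take $F$ to be a continuous polynomial of degree two, and $f$ to be sublinear on $\ell^2\times\ell^2\times\ell^1$.*

**Proof** *Step 1. The function.* Let $(n_m)$ be a sequence in which every positive integer occurs infinitely often. Index the sequence spaces by the pairs $j=(m,k)$ with $1\le k\le n_m$. Write the given space as $\ell^2\times\ell^2\times H$, where $H$ contains mutually orthogonal subspaces $H_m=\mathbb R^{2^{n_m}}$. For $p\in H$ with projections $p_m$, put

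$$G_{m,k}(p)=n_m^{-1/2}\langle\gamma_kp_m,p_m\rangle.$$

By (1.4), $\|G(p)\|_1\le\|p\|^2$. Let $F(\alpha,\beta,p)=(\alpha,\beta,G(p))$ and

$$f(\alpha,\beta,y)=\begin{cases}\sum_j(\alpha_j+2\beta_j)&\text{if }\alpha\ge0,\ \beta\ge0,\ \alpha+\beta\ge y,\\+\infty&\text{otherwise.}\end{cases}$$

Then $f$ is sublinear and lower semicontinuous. Since $f(y^+,0,y)$ is finite for every $y\in\ell^1$, the function $g=f\circ F$ is qualified at $0$.

Regard $S=\operatorname{epi} g$ as a subset of $E\times H$, where $E=\mathbb R\times\ell^2\times\ell^2$ has coordinates $(\tau,\alpha,\beta)$. We also use $\tau,\alpha_j,\beta_j$ for the coordinate functionals. Put

$$v(p)=\big(\|G(p)^+\|_1,\,G(p)^+,\,0\big),\qquad V(p)=(v(p),p)\in S.$$

Write each $x\in S$ as $(v(p)+\eta,p)$, and call $\eta$ the *excess* of $x$. The definition of $f$ gives

$$\beta_j(\eta)\ge0,\qquad(\alpha_j+\beta_j)(\eta)\ge0,\qquad\sum_j(\alpha_j+2\beta_j)(\eta)\le\tau(\eta).\tag{4.1}$$

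Both $|\alpha_j(\eta)|$ and $\beta_j(\eta)$ are at most $(\alpha_j+2\beta_j)(\eta)$. Hence $\|\eta\|\le2\tau(\eta)$.

*Step 2. A convex function controlling the excess.* Suppose that $\Phi$ is a $C^1$ diffeomorphism with $\Phi(S\cap U)$ convex, $\Phi(0)=0$ and $\nabla\Phi(0)=I$. Let $\Phi_H$ be its component in $H$, and let $\varepsilon=1/20$. Shrinking $U$, we may assume that $\Phi-I$ is $\varepsilon$-Lipschitz on $U$ and that $v$ is $\varepsilon$-Lipschitz on the projection of $U$ on $H$.

Near $0$, the mapping $\Phi_H\circ V$ differs from the identity by a $2\varepsilon$-Lipschitz mapping. It therefore has a Lipschitz local inverse $\pi$, defined on an open ball $\Omega$ about $0$. For $q\in\Omega$ put

$$x[q]=V(\pi(q)),\qquad b(q)=\tau\big(\Phi(x[q])\big).$$

Let $x=(v(p)+\eta,p)\in S\cap U$ satisfy $\Phi_H(x)=q\in\Omega$, and put $\ell=\|x-x[q]\|$. Since $\Phi_H(x)=\Phi_H(x[q])$, we have $\|p-\pi(q)\|\le\varepsilon\ell$. Thus $\ell\le\|\eta\|+(1+\varepsilon)\varepsilon\ell$, so $\ell\le2\|\eta\|$. Also
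$$\tau(\Phi(x))-b(q)\ge\tau(\eta)-\varepsilon^2\ell-\varepsilon\ell\ge\|\eta\|/4.$$
Therefore

$$\|x-x[q]\|\le2\|\eta\|\le8\big(\tau(\Phi(x))-b(q)\big).\tag{4.2}$$

Given a convex combination $q=\sum\theta_iq_i$ in $\Omega$, there is a point $x\in S\cap U$ with

$$\Phi(x)=\sum\theta_i\Phi(x[q_i]).\tag{4.3}$$

It satisfies $\Phi_H(x)=q$ and $\tau(\Phi(x))=\sum\theta_ib(q_i)$. By (4.2), the continuous function $b$ is convex.

Take $\bar q,\zeta,\kappa$ from Theorem 1.3. By convexity $\zeta$ is a subgradient of $b$ at $\bar q$, so near $\bar q$ the function $b$ lies between an affine function and that function plus $\kappa\|q-\bar q\|^2$. If $r$ is small and all the $q_i$ are within $4r$ of $\bar q$, it follows that $\sum\theta_ib(q_i)-b(q)\le16\kappa r^2$. The point $x$ in (4.3) and its excess then satisfy

$$\|x-x[q]\|\le2\|\eta\|\le128\,\kappa r^2.\tag{4.4}$$

Put $\bar x=x[\bar q]$, $\bar p=\pi(\bar q)$ and $\Psi=\nabla\Phi(\bar x)^{-1}\Phi$. Since $\Phi$ is $C^1$,

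$$\Psi(x')-\Psi(x)=x'-x+o(\|x'-x\|)\quad\text{as }x,x'\to\bar x.\tag{4.5}$$

*Step 3. One average computed in $n$ ways.* Fix $n$. All asymptotic notation below refers to $r\downarrow0$ with $n$ fixed. For each $r$ choose $m$ with $n_m=n$ and $\|\bar p_m\|\le r$. Abbreviate $\alpha_{m,k}$ and $\beta_{m,k}$ to $\alpha_k$ and $\beta_k$.

Let $z$ range over the standard basis vectors of $H_m$ and their negatives, and let $\mathbb E$ denote the average over $z$. Each $\gamma_k$ permutes these vectors. Put

$$x_z=V(\bar p-\bar p_m+rz),\qquad q_z=\Phi_H(x_z).$$

For small $r$ we have $\|q_z-\bar q\|\le4r$ and $x_z=x[q_z]$. Define

$$x_{k,z}=x\big[\tfrac12(q_z+q_{\gamma_kz})\big],\qquad x_0=x[\mathbb Eq_z],$$

and

$$\begin{aligned}d_{k,z}&=\tfrac12\big(\Psi(x_z)+\Psi(x_{\gamma_kz})\big)-\Psi(x_{k,z}),\\ d_k&=\mathbb E\Psi(x_{k,z})-\Psi(x_0),\\ d&=\mathbb E\Psi(x_z)-\Psi(x_0).\end{aligned}$$

Then

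$$d=\mathbb Ed_{k,z}+d_k\quad\text{for every }k\le n.\tag{4.6}$$

Each of $d_{k,z}$, $d_k$ and $d$ has the form $\Psi(x)-\Psi(x[q])$, with $x$ and $q$ as in (4.3). By (4.4) and (4.5), it is $O(r^2)$ and equals $x-x[q]+o(r^2)$. Using (4.5) again,

$$x_{k,z}=\tfrac12(x_z+x_{\gamma_kz})+o(r),\qquad x_0=\mathbb Ex_z+o(r).$$

So the $H_m$-component of $x_{k,z}$ is $r(z+\gamma_kz)/2+o(r)$, and that of $x_0$ is $o(r)$. The vector $(z+\gamma_kz)/2$ is fixed by $\gamma_k$ and has squared norm $1/2$. Since $x_{k,z}$ and $x_0$ lie in the range of $V$, we obtain

$$\alpha_k(x_{k,z})=\frac{r^2}{2\sqrt n}+o(r^2),\qquad\alpha_k(x_0)=o(r^2).\tag{4.7}$$

For each of the pairs $x$, $x[q]$ just considered, the $H_m$-components are $O(r)$ and differ by $O(r^2)$. The corresponding values of $G_{m,k}^+$ thus differ by $O(r^3)$. So, up to $o(r^2)$, the coordinates $\alpha_k$ and $\beta_k$ of $\Psi(x)-\Psi(x[q])$ are those of the excess of $x$. Now (4.1) and (4.4) give

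$$(\alpha_k+\beta_k)(d_{k,z})\ge o(r^2),\qquad\beta_k(d_k)\ge o(r^2),\tag{4.8}$$

$$\sum_{k=1}^n(\alpha_k+\beta_k)(d)\le64\,\kappa r^2+o(r^2).\tag{4.9}$$

*Step 4. The contradiction.* Let $w_k$ have coordinates $\tau=1$, $\alpha_k=-1$, $\beta_k=1$, and all others zero. The point
$$\tilde x_{k,z}=x_{k,z}+\alpha_k(x_{k,z})\,w_k$$
belongs to $S$: the value of $\alpha_k$ has been moved to $\beta_k$, and $\tau$ has been raised by the extra cost. For small $r$ it also lies in $U$. By convexity there is $\tilde x_k\in S\cap U$ with $\Psi(\tilde x_k)=\mathbb E\Psi(\tilde x_{k,z})$. From (4.5) and (4.7),

$$\Psi(\tilde x_k)-\Psi(x_0)=d_k+\frac{r^2}{2\sqrt n}\,w_k+o(r^2).$$

The right side is $O(r^2)$, so by (4.5) it also equals $\tilde x_k-x_0$ up to $o(r^2)$. Since $\alpha_k(\tilde x_k)\ge0$ and $\alpha_k(x_0)=o(r^2)$,

$$\alpha_k(d_k)\ge\frac{r^2}{2\sqrt n}+o(r^2).$$

Together with (4.6) and (4.8), this gives
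$$(\alpha_k+\beta_k)(d)\ge\frac{r^2}{2\sqrt n}+o(r^2)\quad\text{for each }k\le n.$$
Sum over $k$, compare with (4.9) and let $r\downarrow0$. We find $\sqrt n\le128\,\kappa$. Since $\kappa$ does not depend on $n$, this is a contradiction. ■

**Remarks** (1) By the submersion theorem, the function of Theorem 4.1 has no convexly composite representation near $0$ whose inner mapping is $C^1$ with surjective derivative. By Propositions 1.1 and 2.1, it also has no qualified $C^2$ representation in which the outer space is finite dimensional, or in which the outer domain has nonempty interior in its closed affine hull.

(2) The proof uses the factor $\ell^1$. When $Y$ is a Hilbert space, the examples of Section 3 exclude only $C^2$ diffeomorphisms, and we do not know whether $C^1$ diffeomorphisms always exist.
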